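# A necessary and sufficient Schwartz theorem for nonparametric conditional moment restricted models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the quasi-posterior that Liao and Jiang (2011) built from the limited information likelihood. We determine when prior mass near a solution is by itself enough for consistency, with no sieve, entropy bound or shrinkage imposed on the prior. The model may be nonlinear, nonsmooth and partially identified, and the parameter space need not be compact. For models with a square-integrable envelope and a joint density, and with enough moment conditions, an explicit variational inequality is necessary and sufficient. If the likelihood is raised to a power tending to zero, however slowly, a limiting form of the inequality is sufficient without envelope or density. In nonparametric instrumental regression this limiting condition always holds. At a fixed power we find a sharp threshold for the error variance. In quantile instrumental regression on bounded functions, the condition holds for a generic instrument, but not for every instrument that identifies the model.

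## 1. Introduction

We observe $n$ independent copies $(Z_i,W_i)$ of a random vector $(Z,W)$. An unknown function $g$ in a metric space $(\mathcal H,d)$ satisfies
$$E(\rho(Z,g)\mid W)=0,\tag{1.1}$$
where $\rho$ is a known real-valued residual. Two examples, both with $Z=(Y,X)$, will be followed throughout.

**Example 1.1 (Nonparametric IV regression, NPIV).** Here $\rho(Z,g)=Y-g(X)$. Ordinary regression is the case $X=W$.

**Example 1.2 (Quantile IV regression).** Here $\rho(Z,g)=1\{Y\le g(X)\}-\gamma$, with $\gamma\in(0,1)$ given.

Put $m_g(w)=E(\rho(Z,g)\mid W=w)$ and $G(g)=E\,m_g(W)^2$. The identified region $\Theta_I=\{g:G(g)=0\}$ may contain many points. The problem is also usually ill posed, in that $G(g)$ can be small for $g$ far from $\Theta_I$.

Liao and Jiang (2011, Theorems 3.3 and 3.4) proved that their quasi-posterior concentrates near $\Theta_I$ for certain priors on a slowly growing sieve $\mathcal H_n$. They require uniform convergence of the sample criterion, together with
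$$\text{approximation error}+\text{estimation error}=o\big(\inf\{G(g):g\in\mathcal H_n,\ d(g,\Theta_I)\ge\varepsilon\}\big).\tag{1.2}$$
For NPIV they verify (1.2) through link and stability conditions, which under partial identification tie the basis to the unknown operator.

Later work retains one of two devices. The first is a condition relating the prior to the operator. Under such conditions and point identification, Kato (2013) obtained minimax rates in NPIV for sieve priors, and Wang et al. (2021) did so for Gaussian priors. The second is shrinkage. Kankanala (2023, 2025), whose results are the closest to ours, proves consistency for $\Theta_I$ in nonlinear models without a link condition. He rescales a smooth Gaussian prior toward zero, so that the posterior is confined to a Sobolev ball. Frequentist results without identification likewise use an explicit penalty [Chen and Pouzo (2012), Bennett et al. (2023)].

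We ask instead, in the spirit of Schwartz (1965), when *every* prior with enough mass near a solution is consistent. For a prior with large support the infimum in (1.2) is typically zero, so a different criterion is needed.

- Theorem 3.1 gives a necessary and sufficient criterion at each fixed power of the likelihood, including the power one used by Liao and Jiang. The criterion does not involve the prior.
- Theorem 3.2 treats vanishing powers, with no uniform bound of any kind on the residuals.
- Theorems 4.1 and 4.2 verify the criteria in NPIV, whatever the degree of ill-posedness and with or without identification.
- Theorem 5.1 verifies the criterion for generic instruments in a class of nonlinear models containing Example 1.2.

Several ideas come from elsewhere. Han and Phillips (2006) showed that with many moments the GMM criterion contains a variance term that can carry information about the parameter. The related pull toward least squares is familiar from $k$-class estimators [see Jakobsen and Peters (2022)]. Upgrading weak to strong convergence through a norm bound is the standard argument for Tikhonov regularization [Engl, Hanke and Neubauer (1996)]. Walker and Hjort (2001) and Zhang (2006) used fractional powers to avoid entropy conditions, and Grünwald and van Ommen (2017) studied the power in misspecified regression. Our inconsistent priors are relatives of the example in Barron, Schervish and Wasserman (1999). Section 5 adapts the idea of generic completeness [Chen et al. (2014), Andrews (2017)].

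Section 2 gives an abstract consistency theorem and Section 3 the main results. Sections 4 and 5 treat the examples, and Section 6 concludes. The longer proofs are in the Appendix. We write $\|\cdot\|_2$ for the $L^2(P)$ norm, $\rightharpoonup$ for weak convergence in $L^2(P)$, and $[x]_\lambda=\max(-\lambda,\min(x,\lambda))$.

## 2. A general posterior consistency theorem

Let $\pi_n$ be priors on $\mathcal H$, let $L_n(g)\in(0,1]$ depend on the data, and let $\Pi_n(dg)\propto L_n(g)\pi_n(dg)$. Random functions and sets are taken to be jointly measurable in the data and $g$. Suppose that for some $r_n\to\infty$ and $\sigma\ge0$,
$$\int L_n\,d\pi_n\ge\exp\{-r_n(\sigma^2+o_p(1))\}.\tag{2.1}$$

**Lemma 2.1.** *Assume (2.1) and let $\eta>0$. Then:*

(i) $\Pi_n\{g:L_n(g)\le e^{-r_n(\sigma^2+\eta)}\}\to^p0$.

(ii) $\Pi_n(A_n)\to^p0$ *for any random sets with $E\pi_n(A_n)\le e^{-r_n(\sigma^2+\eta)}$ for large $n$.*

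The next result needs compactness only in an auxiliary topology, which may be much weaker than that of $d$.

**Theorem 2.1.** *Assume (2.1), and let $\iota$ be a measurable map from $A\subset\mathcal H$ into a compact metric space. Suppose that each point in the closure of $\iota(A)$ has an open neighborhood $O$, a number $\eta>0$ and random functions $\Lambda_n\ge0$ such that:*

(i) *for large $n$, $E\Lambda_n(g)\le1$ for all $g\in\iota^{-1}(O)$;*

(ii) *with probability tending to one, $L_n\le e^{-r_n(\sigma^2+\eta)}\Lambda_n$ throughout $\iota^{-1}(O)$.*

*Then $\Pi_n(A)\to^p0$.*

*Proof of both statements.* By Fubini's theorem and Markov's inequality, the integral of $L_n\,d\pi_n$ over either set in the lemma, or over $\iota^{-1}(O)$, is $O_p(e^{-r_n(\sigma^2+\eta)})$. Divide by (2.1). For the theorem, note that finitely many of the sets $O$ cover $\iota(A)$. ∎

## 3. Conditional moment restricted model

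### 3.1. Limited information likelihood

Let $W$ take values in a unit cube of fixed dimension, divided into $K=K_n$ equal subcubes $R_1,\dots,R_K$. Let $N_j$ be the number of $W_i$ in $R_j$. For a function $f$ of one observation, define
$$U_j(f)=N_j^{-1/2}\sum_{i:W_i\in R_j}f(Z_i,W_i),\qquad Q_n(f)=\sum_{j=1}^KU_j(f)^2,$$
with $U_j=0$ for an empty cell. Write $\rho_g=\rho(\cdot,g)$. We assume that $\rho$ is jointly measurable and that each $\rho_g$ is square integrable. For a power $t_n>0$, set
$$L_n(g)=\exp\{-t_nQ_n(\rho_g)/2\},\qquad r_n=t_nK/2.\tag{3.1}$$
When $t_n=1$ this is exactly the likelihood (3.5) of Liao and Jiang (2011).

**Assumption 3.1.** (i) $W$ has a density $f_W$ with $c_0\le f_W\le1/c_0$ for some $c_0>0$. (ii) The sequence $t_n$ is bounded, $t_nK\to\infty$ and $K/n\to0$.

This assumption is in force from now on. Part (i) makes
$$\|f\|_*^2=\int E(f^2\mid W=w)\,dw$$
a Hilbert norm equivalent to $\|\cdot\|_2$.

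Fix a solution $g_0\in\Theta_I$ and a target set $\Theta_0$ with $g_0\in\Theta_0\subset\Theta_I$. Put $\rho_0=\rho_{g_0}$ and $\sigma=\|\rho_0\|_*$. The choice $\Theta_0=\Theta_I$ gives consistency in the sense of Liao and Jiang, and a smaller target gives a stronger conclusion.

### 3.2. Identification and ill-posedness

The following assumption is used only for fixed powers.

**Assumption 3.2.** (i) $|\rho(z,g)|\le F(z)$ for all $z$ and $g$, where $EF(Z)^2<\infty$. (ii) The law of $(Z,W)$ has a density with respect to the product of its two marginals.

We say that a sequence $(g_m)$ in $\mathcal H$ *generates the relaxed solution* $(u,\tau)$ if
$$\rho_{g_m}\rightharpoonup u,\qquad E(u\mid W)=0,\qquad E\{(\rho_{g_m}-u)^2\mid W=\cdot\}\to\tau\ \text{ in }L^1.$$
Under Assumption 3.2, every sequence with $G(g_m)\to0$ has a subsequence of this kind (Appendix B). The function $\tau$ measures the oscillation lost in the weak limit. With $v(w)=E(u^2\mid W=w)$, define
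$$\mathcal E_t(u,\tau)=\int\left\{\frac{\log(1+t\tau(w))}{t}+\frac{v(w)}{1+t\tau(w)}\right\}dw.\tag{3.2}$$
In particular $\mathcal E_t(\rho_0,0)=\sigma^2$. Our replacement for (1.2) is the following.

**Condition D($t$), $t>0$.** Every sequence that generates a relaxed solution with $\mathcal E_t(u,\tau)\le\sigma^2$ satisfies $d(g_m,\Theta_0)\to0$.

To interpret (3.2), think of a prior spread over a rapidly oscillating sequence. It adds to each $U_j(u)$ a Gaussian random effect of variance $\tau$. Integrating out these effects gives a marginal likelihood of about $e^{-r_n\mathcal E_t}$, which competes with $L_n(g_0)\approx e^{-r_n\sigma^2}$. Thus D($t$) permits ill-posedness, provided that the offending sequences lose this competition.

As $t\to0$, (3.2) tends to $\int(v+\tau)=\lim\|\rho_{g_m}\|_*^2$. The limiting condition can be stated without Assumption 3.2.

**Condition D(0).** If $\lambda_m\to\infty$, $u_m=[\rho_{g_m}]_{\lambda_m}\rightharpoonup u$, $E(u\mid W)=0$ and $\limsup\|u_m\|_*\le\sigma$, then $d(g_m,\Theta_0)\to0$.

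### 3.3. Prior specification

Our only requirement on the prior is that, for some $\eta_n\to0$ and all large $n$,
$$\pi_n\{g:\|\rho_g-\rho_0\|_2^2\le\eta_n,\ G(g)\le\eta_nK/n\}\ge e^{-\eta_nr_n}.\tag{3.3}$$
Since $G(g)\le\|\rho_g-\rho_0\|_2^2$, this follows from the usual small-ball bound
$$\pi_n\{\|\rho_g-\rho_0\|_2\le\epsilon_n\}\ge e^{-n\epsilon_n^2},\qquad n\epsilon_n^2=o(t_nK).\tag{3.4}$$
For example, with $t_n=1$ and $K\asymp n/\log n$, any $\epsilon_n=o((\log n)^{-1/2})$ suffices.

If a fixed prior charges every set $\{\|\rho_g-\rho_0\|_2\le\epsilon\}$, the first inequality in (3.4) holds for some $\epsilon_n\to0$. Every such prior therefore satisfies (3.3) when $t_nK/n$ tends to zero slowly enough.

We say that the *Schwartz property* holds if every sequence of priors satisfying (3.3) has
$$\Pi_n\{g:d(g,\Theta_0)\ge\varepsilon\}\to^p0\qquad\text{for all }\varepsilon>0.$$

### 3.4. Posterior consistency

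**Theorem 3.1 (Fixed power).** *Let Assumption 3.2 hold and let $t_n=t>0$.*

(a) *Condition D($t$) implies the Schwartz property in each of the following cases:*

&emsp;(i) *$tv\le1$ almost everywhere for every relaxed solution;*

&emsp;(ii) *for some $\delta_n\to0$, the set $\{m_g:g\in\mathcal H\}$ is covered by $e^{o(K)}$ balls of $L^2$ radius $\delta_n(K/n)^{1/2}$.*

*Case (ii) always obtains when $K/n\to0$ slowly enough.*

(b) *If D($t$) fails, then for every choice of $K$ there are $\varepsilon>0$ and priors satisfying (3.3) with $\Pi_n\{d(g,\Theta_0)\ge\varepsilon\}\to^p1$. If D($t$) is violated with $\mathcal E_t<\sigma^2$ and $K/\log n\to\infty$, this happens for a single prior that has mass $1/2$ at $g_0$.*

**Remark 3.1.** (1) Condition D($t$) is thus necessary and sufficient when $K/n\to0$ slowly enough. If the $m_g$ are bounded in some Hölder norm, $K\asymp n/\log n$ is slow enough.

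(2) If $|\rho|\le1$ and $t\le1$, case (i) is automatic. In particular, for the original posterior of Liao and Jiang the Schwartz property is then equivalent to D(1) for every $K\to\infty$ with $K=o(n)$.

**Theorem 3.2 (Vanishing power).** *If $t_n\to0$, Condition D(0) implies the Schwartz property. Assumption 3.2 is not required.*

Neither theorem assumes uniform convergence of $Q_n$, or continuity of $\rho$ in $g$.

## 4. Nonparametric instrumental variable regression

### 4.1. The model

Let $\rho_g=Y-g(X)$ with $EY^2<\infty$. Let $\mathcal H$ be a closed convex subset of $L^2(X)$ for which $\Theta_I$ is nonempty. Then $\Theta_I$ is closed and convex, so
$$g_0=\mathop{\arg\min}_{g\in\Theta_I}\|Y-g(X)\|_*\tag{4.1}$$
exists and is unique. Under point identification, $g_0$ is the structural function. We take $\Theta_0=\{g_0\}$.

### 4.2. Posterior consistency

**Theorem 4.1 (Fixed power).** *Let Assumption 3.2 hold and let $t_n=t$.*

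(a) *Suppose that $t\operatorname{Var}(Y-g(X)\mid W)\le1$ almost surely for each $g\in\Theta_I$. Then every sequence of priors satisfying (3.3) has $\Pi_n\{\|g-g_0\|_2\ge\varepsilon\}\to^p0$ for all $\varepsilon>0$.*

(b) *The constant $1$ is sharp. Suppose that $X$ is nonatomic, $\mathcal H$ contains a sup-norm ball around $g_0$, $\operatorname{Var}(Y-g_0(X)\mid W)\equiv\sigma^2>1/t$ and $K/\log n\to\infty$. Then a fixed prior with mass $1/2$ at $g_0$ is inconsistent, even if $\Theta_I=\{g_0\}$.*

*Proof.* (a) Since $\mathcal H$ is weakly closed, a relaxed solution has $u=Y-g(X)$ with $g\in\Theta_I$. Hence $tv\le1$. With $x=t\tau$, the integrand of (3.2) exceeds $v$ by
$$\frac1t\left\{\log(1+x)-tv\frac{x}{1+x}\right\},$$
which is positive unless $x=0$. Thus $\mathcal E_t\ge\|Y-g(X)\|_*^2\ge\sigma^2$, and $\mathcal E_t\le\sigma^2$ forces $g=g_0$ and $\tau=0$. This means $\|g_m-g_0\|_2\to0$. Apply Theorem 3.1(a).

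(b) Take $\pm1$-valued functions $s_m(X)\rightharpoonup0$ and put $g_m=g_0+\delta s_m$. Then $u=\rho_0$, $\tau=\delta^2$ and
$$\mathcal E_t=\sigma^2+\delta^2(1-t\sigma^2)+O(\delta^4)<\sigma^2$$
for small $\delta$. Apply Theorem 3.1(b). ∎

Part (a) covers, for instance, the noncompact set of all measurable functions with $|g|\le B$. A vanishing power removes the envelope, the density and the variance bound together.

**Theorem 4.2 (Vanishing power).** *Let $\mathcal H=L^2(X)$ and $t_n\to0$. Every sequence of priors satisfying (3.3) has*
$$\Pi_n\big\{g:E(|g(X)-g_0(X)|\wedge1)\ge\varepsilon\big\}\to^p0\qquad\text{for all }\varepsilon>0.$$
*Suppose in addition that $\pi_n\{\|g\|_\infty>\zeta_n\}\le e^{-Cr_n}$ for some $C>\sigma^2$ and $\zeta_n>0$ with $t_n\zeta_n^2\to0$. Then $\Pi_n\{\|g-g_0\|_2\ge\varepsilon\}\to^p0$ for all $\varepsilon>0$.*

The only conditions on the law of the data here are the density bounds for $W$, the finiteness of $EY^2$ and the existence of a solution.

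### 4.3. Choice of tuning parameters

Let $(\phi_l)$ be an orthonormal basis of $L^2(X)$ with $\sum_{l\le q}\phi_l^2\le C_1q$. Let $g_q^*$ be the projection of $g_0$ on the first $q$ elements. Liao and Jiang consider four priors for the coefficient vector $b\in\mathbb R^q$:

- the uniform law on $[-B_n,B_n]^q$;
- independent centered normal coordinates with a fixed variance;
- the same normal law truncated to $[-B_n,B_n]^q$;
- the spherically symmetric law with $\pi(|b|>x)=e^{-(\beta x)^r}$.

**Corollary 4.1.** *Suppose that $\|g_q^*-g_0\|_2^2=o(1/\log q)$. Take $K\asymp n/\log n$, $t_n=n^{-2/3}$, $q_n\asymp n^{1/4}$, $B_n=\log n$ and $r\ge2$. Each of the four priors gives consistency at $g_0$ in $L^2$, both for $q=q_n$ and for $q$ uniform on $\{1,\dots,q_n\}$.*

*Proof.* Let $q=q_n$ and consider the cube of half-side $(nq)^{-1/2}$ around the coefficients of $g_q^*$. On this cube $\|g-g_0\|_2^2=o(K/n)$. Its prior mass is at least $e^{-O(q\log n)}$, and $q\log n=o(r_n)$. This gives (3.3).

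Each prior also has $\pi_n(|b|^2>n^{1/3})\le e^{-cn^{1/3}}$ for some $c>0$, and $r_n=o(n^{1/3})$. Theorem 4.2 applies with $\zeta_n^2=C_1q_nn^{1/3}$, since $t_n\zeta_n^2\asymp n^{-1/12}$. ∎

These choices do not depend on the operator, and Assumptions 4.2, 4.4 and 4.5 of Liao and Jiang are not used.

## 5. Nonlinear residuals

For nonlinear models, identification does not imply the Schwartz property.

**Example 5.1.** In Example 1.2 take $\gamma=1/2$, $\mathcal H=\{|g|\le1\}$ and the $L^2$ metric. Let $X$ and $W$ be uniform on $[0,1]$, with a joint density for which the law of $X$ given $W$ is complete. Let $Y\sim N(0,1)$ be independent of $(X,W)$. Then $\Theta_I=\{0\}$ and $\sigma^2=1/4$.

The Rademacher functions $g_m$ generate the relaxed solution
$$u=\tfrac12(1\{Y\le-1\}-1\{Y>1\}),\qquad\tau=\tfrac14P(|Y|\le1).$$
Here $\mathcal E_t<\tau+v=1/4$ for every $t>0$. By Theorem 3.1(b), when $K/\log n\to\infty$ there is a fixed prior with mass $1/2$ at the truth whose posterior is inconsistent.

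This failure is exceptional in the sense of Baire category. Let $|\rho|\le1$, and fix the law $\mu$ of $Z$ and a point $g_0$ with $\int\rho_0\,d\mu=0$. Let $\mathcal P$ be the set of densities $p(z,w)\ge0$ with respect to $\mu(dz)\,dw$ such that, almost everywhere,
$$\int p\,dw=1,\qquad\int p\,d\mu=1,\qquad\int\rho_0\,p\,d\mu=0.$$
These are the ways of attaching a valid uniform instrument to $Z$ with a joint density. The set $\mathcal P$ is closed in $L^1$, and so is a complete metric space.

**Theorem 5.1 (Generic instruments).** *Suppose that:*

(i) *$\rho_{g_m}\rightharpoonup c\rho_0$ for a constant $c$ only if $c=1$;*

(ii) *$\|\rho_{g_m}-\rho_0\|_2\to0$ implies $d(g_m,g_0)\to0$.*

*Then for all $p$ in a dense $G_\delta$ subset of $\mathcal P$, the Schwartz property holds with $\Theta_0=\{g_0\}$ at every fixed power $t\in(0,1]$.*

Consider Example 1.2 with $\mathcal H=\{|g|\le B\}$ and the $L^2$ metric. Suppose that the conditional distribution function of $Y$ given $X$ is strictly increasing on $\mathbb R$. All residuals equal $1-\gamma$ on the event $\{Y<-B\}$, which gives (i). The identity
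$$\|\rho_g-\rho_0\|_2^2=E\,\big|F_{Y|X}(g(X))-F_{Y|X}(g_0(X))\big|$$
and the boundedness of $\mathcal H$ give (ii). For a generic instrument, therefore, the original posterior is consistent under every prior on $\mathcal H$ that satisfies (3.3).

## 6. Conclusion and discussion

Whether prior mass suffices for consistency is decided by the functional (3.2). In NPIV it suffices up to a sharp variance threshold, and always under a vanishing power. In quantile IV regression it suffices generically, while Example 5.1 shows that some further restriction on the prior is needed to cover all instruments.

The results have limits. We prove no rate of contraction. The necessary and sufficient criterion requires Assumption 3.2. Condition (1.2) may hold for a particular sieve in a model where D(1) fails, so our theorems do not contain every case of the earlier ones. Finally, in partially identified NPIV the prior mass is required near the solution (4.1), and the posterior concentrates there. Its spread should not be read as an estimate of $\Theta_I$.

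## Appendix: Technical proofs

### A. Preliminaries

Let $p_j=P(W\in R_j)$, so that $c_0\le Kp_j\le1/c_0$. Let $P_j$ denote expectation given $W\in R_j$, and let $\bar E$ denote expectation given the cell labels of the sample. Given the labels, the observations are independent, and those in cell $j$ have law $P_j$. Since $\bar EU_j(f)^2\le N_j(P_jf)^2+P_jf^2$,
$$EQ_n(f)\le n\|E(f\mid W)\|_2^2+K\|f\|_2^2/c_0.\tag{A.1}$$

Call the counts *regular* if $np_j/2\le N_j\le2np_j$ for all but at most $K(K/n)^{1/2}$ cells, and denote this event by $\Omega_n$. The inequalities of Chebyshev and Markov give $P(\Omega_n^c)\le4(K/n)^{1/2}/c_0\to0$. To prove a limit in probability, it therefore suffices to argue conditionally along an arbitrary sequence of regular counts. We may also pass to further subsequences.

Let $j(w)$ be the index of the cell containing $w$, so that $K^{-1}\sum_jx_j=\int x_{j(w)}\,dw$. Along regular counts, $N_{j(w)}\to\infty$ in measure. Averaging over cells is a contraction of $L^1(P_W)$ that converges strongly to the identity. Hence
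$$E(f_n\mid W=\cdot)\to f\text{ in }L^1\quad\Longrightarrow\quad P_{j(\cdot)}f_n\to f\text{ in }L^1.\tag{A.2}$$

We use the following *weak law*, which follows from truncation and Chebyshev's inequality. Let $V_{n1},\dots,V_{nK}$ be independent, and let $w$ be uniform and independent of them. If $V_{n,j(w)}$ is uniformly integrable and converges in law to $V$, then $K^{-1}\sum_jV_{nj}\to^pEV$.

**Lemma A.1.** *Let $u\in L^2$ satisfy $E(u\mid W)=0$, and put $v(w)=E(u^2\mid W=w)$. Along regular counts, every subsequence has a further subsequence on which $U_{j(w)}(u)$ converges in law to $N(0,v(w))$ for almost every $w$. For uniform $w$, the variables $U_{j(w)}(u)^2$ are uniformly integrable. Moreover $Q_n(u)/K\to^p\|u\|_*^2$.*

*Proof.* By (A.2), along a subsequence and for almost every $w$, we have $N_{j(w)}\to\infty$ and
$$P_{j(w)}\big(u^21\{|u|>\lambda\}\big)\to E\big(u^21\{|u|>\lambda\}\mid W=w\big),\qquad\lambda=0,1,2,\dots.$$
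Since $P_ju=0$, Lindeberg's theorem gives the first claim.

For uniform $w$, the nonnegative variables $U_{j(w)}(u)^2$ thus converge in law to a limit with mean $\int v$. Their means are at most $\int P_{j(w)}u^2\,dw$, which tends to $\int v$. They are therefore uniformly integrable, and the weak law gives the last claim. ∎

**Lemma A.2.** *Condition (3.3) implies (2.1).*

*Proof.* Let $\bar\pi_n$ be $\pi_n$ conditioned on the set in (3.3). By (A.1), $\int Q_n(\rho_g-\rho_0)\,d\bar\pi_n=o_p(K)$. As $Q_n^{1/2}$ is a seminorm, Lemma A.1 gives $\int Q_n(\rho_g)\,d\bar\pi_n\le K(\sigma^2+o_p(1))$. By Jensen's inequality,
$$\int L_n\,d\pi_n\ge e^{-\eta_nr_n}\exp\Big\{-\frac{t_n}2\int Q_n(\rho_g)\,d\bar\pi_n\Big\}.\qquad∎$$

### B. Proof of Theorem 3.1

**Compactification.** We may take $F\ge1$. The unit ball of $L^\infty(P_Z)$ is compact and metrizable in the weak-star topology. Map $\mathcal H$ into the square of this ball by $\iota(g)=(\rho_g/F,\rho_g^2/F^2)$.

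Suppose that $\iota(g_m)\to(u/F,s/F^2)$. Then $\rho_{g_m}\rightharpoonup u$. If $p$ is the density in Assumption 3.2, then $F^2p(\cdot,w)\in L^1(P_Z)$ for almost every $w$. Consequently, almost surely,
$$\begin{gathered}E(\rho_{g_m}-u\mid W)\to0,\qquad E\{u(\rho_{g_m}-u)\mid W\}\to0,\\ E\{(\rho_{g_m}-u)^2\mid W\}\to\tau(W):=E(s-u^2\mid W).\end{gathered}\tag{B.1}$$
By domination these limits also hold in $L^1$, and the first holds in $L^2$.

This proves the subsequence claim in Section 3.2. It also shows that $\{m_g\}$ is relatively compact in $L^2$. Hence there are $e_n\to0$ such that $e^{\sqrt n}$ balls of radius $e_n$ cover this set, and case (ii) holds whenever $e_n^2+n^{-1/2}=o(K/n)$.

**Proof of (a).** We apply Theorem 2.1 to $A=\{d(g,\Theta_0)\ge\varepsilon\}$. Fix $x=(u/F,s/F^2)$ in the closure of $\iota(A)$.

We will bound certain upper limits along an arbitrary subsequence of sample sizes, arbitrary regular counts, and arbitrary $g_n\in A$ with $\iota(g_n)\to x$. By a diagonal argument, such a bound then holds up to any prescribed error, uniformly over regular counts and over $\iota(g)$ in some neighborhood of $x$, for all large $n$.

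For such a sequence put $a_n(w)=\bar EU_{j(w)}(\rho_{g_n})=N_{j(w)}^{1/2}P_{j(w)}\rho_{g_n}$. By (A.2) we may pass to a subsequence on which, for almost every $w$:

- $N_{j(w)}\to\infty$, and $F^2$ is uniformly integrable under the laws $P_{j(w)}$;
- $P_{j(w)}u$ and $P_{j(w)}u^2$ converge to the corresponding conditional moments given $W=w$;
- the three limits in (B.1) hold with $P_{j(w)}$ in place of the conditional expectations on the left.

*Case 1: $E(u\mid W)\ne0$.* On a set of $w$ of positive measure, $|a_n(w)|\to\infty$ while the variance of $U_{j(w)}(\rho_{g_n})$ stays bounded. By Fatou's lemma,
$$K^{-1}\log\bar EL_n(g_n)=\int\log\bar E\exp\{-tU_{j(w)}(\rho_{g_n})^2/2\}\,dw\to-\infty.$$
The hypotheses of Theorem 2.1 hold near $x$ with $\eta=1$ and $\Lambda_n=1_{\Omega_n}e^{r_n(\sigma^2+1)}L_n$.

*Case 2: $E(u\mid W)=0$.* A sequence in $A$ generates $(u,\tau)$, so D($t$) gives $\mathcal E_t(u,\tau)=\sigma^2+4\eta$ with $\eta>0$. Put
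$$\kappa=\frac1{1+t\tau},\qquad I=\frac1t\int\log(1+t\tau)\,dw,$$
so that $\mathcal E_t=I+\int\kappa v$. Let $\kappa_j$ be the Lebesgue average of $\kappa$ on $R_j$. We may assume that $\kappa_{j(w)}\to\kappa(w)$ almost everywhere. With $\xi_w\sim N(0,v(w))$, choose $M$ so that
$$\int\kappa(w)E(\xi_w^2\wedge M)\,dw\ge\int\kappa v-\eta.$$

In case (i) set $h_g=0$. In case (ii) let $h_g$ be the center of the first covering ball that contains $m_g$. Define
$$T_n(g)=\sum_j\kappa_j\Big\{\big(U_j(u)+N_j^{1/2}P_jh_g\big)^2\wedge M\Big\}.$$

The functions $y\mapsto(y+a)^2\wedge M$ are bounded and Lipschitz uniformly in $a$. Their expectations under a centered normal law are smallest at $a=0$. Lemma A.1 therefore gives $\liminf\inf_g\bar ET_n(g)/K\ge\int\kappa v-\eta$. There are only $e^{o(K)}$ distinct functions $h_g$. By Hoeffding's inequality and a union bound, with probability tending to one,
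$$\inf_gT_n(g)\ge K\Big(\int\kappa v-2\eta\Big).\tag{B.2}$$

Next we show that
$$\limsup K^{-1}\log\bar E\big\{L_n(g_n)e^{tT_n(g_n)/2}\big\}\le-tI/2.\tag{B.3}$$
The expectation factorizes over the cells. Let $\Phi_n(w)$ be the factor of cell $j(w)$, and note that $\Phi_n\le e^{tM/2}$. By Fatou's lemma it suffices to prove $\limsup\Phi_n(w)\le\kappa(w)^{1/2}$ almost everywhere.

Put $a_n'(w)=N_{j(w)}^{1/2}P_{j(w)}h_{g_n}$. In case (ii), the integral of $(a_n-a_n')^2$ over the cells with $N_j\le2np_j$ is at most $2(n/K)\|m_{g_n}-h_{g_n}\|_2^2\le2\delta_n^2$. In that case we may therefore assume that $a_n-a_n'\to0$ almost everywhere.

Fix $w$ outside the exceptional null sets. By Lindeberg's theorem,
$$\big(U_{j(w)}(u),\ U_{j(w)}(\rho_{g_n}-u)-a_n(w)\big)$$
converges in law to a pair $(\xi,\xi')$ of independent centered normal variables with variances $v(w)$ and $\tau(w)$.

Along a subsequence with $|a_n(w)|\to\infty$, we have $\Phi_n(w)\to0$. Along a subsequence with $a_n(w)\to a\in\mathbb R$, we have $a_n'(w)\to a'$, where $a'=0$ in case (i) and $a'=a$ in case (ii). Pass to the limit, then drop the truncation at $M$, and use
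$$E\exp\{-t(y+\xi')^2/2\}=\kappa^{1/2}\exp(-t\kappa y^2/2).\tag{B.4}$$
This gives
$$\lim\Phi_n(w)\le\kappa^{1/2}E\exp\Big[-\frac{t\kappa}2\big\{(\xi+a)^2-(\xi+a')^2\big\}\Big].$$
The last expectation equals $1$ in case (ii). In case (i) it equals $\exp\{-t\kappa a^2(1-t\kappa v)/2\}$, which is at most $1$. This proves (B.3).

By (B.3), the function
$$\Lambda_n(g)=1_{\Omega_n}L_n(g)\exp\{tT_n(g)/2+r_n(I-\eta)\}$$
has expectation at most one for $\iota(g)$ near $x$ and $n$ large. On $\Omega_n$ and the event (B.2),
$$L_n\le e^{-r_n(\mathcal E_t-3\eta)}\Lambda_n=e^{-r_n(\sigma^2+\eta)}\Lambda_n.$$
Theorem 2.1 and Lemma A.2 complete the proof of (a).

**Proof of (b).** There are $\varepsilon>0$ and a sequence with $d(g_m,\Theta_0)\ge\varepsilon$ that generates $(u,\tau)$ with $\mathcal E_t\le\sigma^2$.

We use the compactness theorem for Young measures [Valadier (1990)]. Along a subsequence, there is a probability kernel $\nu_z$, supported on $[-F(z),F(z)]$, such that $\psi(\rho_{g_m})\rightharpoonup\int\psi\,d\nu_Z$ for every bounded continuous $\psi$. By the envelope and (B.1), $\nu_z$ has mean $u(z)$, and its variance $\tilde\tau(z)$ satisfies $E(\tilde\tau(Z)\mid W)=\tau(W)$.

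Given the data, draw $\varrho_i\sim\nu_{Z_i}$ independently. Let $\ell_n$ be the conditional expectation, given the data, of the likelihood (3.1) with the residuals replaced by $\varrho_1,\dots,\varrho_n$.

*Step 1: a prior on $\{g_m\}$ nearly attains $\ell_n$.* Fix $n$. For every bounded continuous $\psi$ on $\mathbb R^n$,
$$\psi(\rho_{g_m}(Z_1),\dots,\rho_{g_m}(Z_n))\to E\{\psi(\varrho_1,\dots,\varrho_n)\mid\text{data}\}$$
weakly in $L^2(P^n)$ as $m\to\infty$. When $\psi$ is a product, this follows by testing against products of functions of single observations. The general case follows from the Stone–Weierstrass theorem and the envelope.

The labels take finitely many values, so $L_n(g_m)\to\ell_n$ weakly. By Mazur's lemma, convex combinations of the $L_n(g_m)$ converge to $\ell_n$ in norm. Since $\ell_n>0$, there is a finitely supported prior $\pi_n'$ on $\{g_m\}$ with
$$P\Big(\int L_n\,d\pi_n'\ge\ell_n/2\Big)\ge1-1/n.$$

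*Step 2: the size of $\ell_n$.* Write $\ell_n=\prod_j\ell_{nj}$, with one factor for each cell. Empty cells contribute the factor one. For the other cells, Jensen's inequality gives
$$0\le-\log\ell_{nj}\le\frac t2\Big\{U_j(u)^2+N_j^{-1}\sum_{i:W_i\in R_j}F(Z_i)^2\Big\}.$$
Take $j=j(w)$ with $w$ uniform. The first term in braces is uniformly integrable by Lemma A.1. So is the second, by convexity and the bound $K^{-1}\sum_jP_j\le P/c_0$.

Along a subsequence and for almost every $w$, the average of $\tilde\tau(Z_i)$ over cell $j(w)$ tends to $\tau(w)$ in probability. Likewise the average of $F(Z_i)^21\{F(Z_i)>\delta N_{j(w)}^{1/2}\}$ tends to zero for each $\delta>0$. Both facts follow from (A.2) and the uniform integrability of $F^2$ under $P_{j(w)}$.

By Lindeberg's theorem, applied given the data, the conditional law of the normalized cell sum of $\varrho_i-u(Z_i)$ tends to $N(0,\tau(w))$ in probability. By (B.4) and Lemma A.1, $-\log\ell_{n,j(w)}$ converges in law to
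$$\tfrac12\log(1+t\tau(w))+\frac{t\,\xi_w^2}{2(1+t\tau(w))}.$$
The weak law yields $-\log\ell_n=r_n(\mathcal E_t+o_p(1))$.

*Step 3: the inconsistent priors.* By Steps 1 and 2 and Lemma A.1,
$$\log\frac{\int L_n\,d\pi_n'}{L_n(g_0)}\ge r_n(\sigma^2-\mathcal E_t-o_p(1)).\tag{B.5}$$
Choose $c_n\to\infty$ with $c_n=o(K)$ such that the left side exceeds $-c_n/2$ with probability tending to one. The priors
$$\pi_n=e^{-c_n}\delta_{g_0}+(1-e^{-c_n})\pi_n'$$
satisfy (3.3), and their posterior mass at $g_0$ tends to zero. All remaining mass lies at distance at least $\varepsilon$ from $\Theta_0$.

If $\mathcal E_t<\sigma^2$ and $K/\log n\to\infty$, then (B.5) gives the same conclusion for the fixed prior $\frac12\delta_{g_0}+\sum_{n\ge1}\pi_n'/\{2n(n+1)\}$. ∎

### C. Proof of Theorem 3.2

The first lemma is uniform over all laws on the line. It takes the place of the envelope.

**Lemma C.1.** *For $\lambda\ge1$ and $\eta>0$ there is $M_0$ with the following property. If $N,M\ge M_0$, if $V,V_1,\dots,V_N$ are i.i.d., and if $\psi=E\{N^{-1}(\sum V_i)^2\wedge M\}$, then*
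$$E[V]_\lambda^2\le\psi+\eta,\qquad|E[V]_\lambda|\le\psi/\lambda+\eta.$$

*Proof.* Otherwise there are counterexamples with $N,M\to\infty$. They satisfy $\psi\le\lambda^2$, so the sums $N^{-1/2}\sum V_i$ are tight. Along a subsequence, $\psi\to\psi_\infty$ and the sums converge in law to some $S$ with $ES^2\le\psi_\infty$. The law of $S$ is infinitely divisible. Its Gaussian variance $a$ and Lévy measure $\nu$ satisfy $a+\int x^2\,d\nu=\operatorname{Var}S$.

Choose $h>0$ with $\nu\{\pm h\}=0$, and put $\tilde V=V1\{|V|\le h\sqrt N\}$. The convergence criterion for i.i.d. arrays [Kallenberg (2002), Chapter 15] states that $NP(|V|>h\sqrt N)$ and $\sqrt N\,E\tilde V$ have finite limits, and that
$$E\tilde V^2\to a+\int_{|x|\le h}x^2\,d\nu.$$
The last limit is at most $\psi_\infty$. Hence $E[V]_\lambda^2\le\psi_\infty+o(1)$. Since $|x-[x]_\lambda|\le x^2/\lambda$, we also have $|E[V]_\lambda|\le\psi_\infty/\lambda+o(1)$. This is a contradiction. ∎

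Define $\Psi_{n,M}(f)=K^{-1}\sum_j\bar E\{U_j(f)^2\wedge M\}$.

**Lemma C.2.** *Suppose that, along a subsequence with regular counts, $M_n\to\infty$ and $\limsup\Psi_{n,M_n}(f_n)\le s^2<\infty$. Then along a further subsequence there are $\lambda_n\to\infty$ such that $u_n=[f_n]_{\lambda_n}\rightharpoonup u$, $E(u\mid W)=0$ and $\limsup\|u_n\|_*^2\le s^2$.*

*Proof.* Fix $\lambda$ and apply Lemma C.1 in each cell with $N_j\ge np_j/2$. The other cells form a vanishing fraction. Thus
$$\limsup K^{-1}\sum_jP_j[f_n]_\lambda^2\le s^2,\qquad\limsup K^{-1}\sum_j|P_j[f_n]_\lambda|\le s^2/\lambda.$$
The first average equals $E\{\omega_n(W)[f_n]_\lambda^2\}$, where $\omega_n=1/(Kp_j)$ on $R_j$. Since $\omega_n\to1/f_W$ in $L^1$, it differs from $\|[f_n]_\lambda\|_*^2$ by $o(1)$.

Letting $\lambda_n\to\infty$ slowly enough, we obtain $\limsup\|u_n\|_*^2\le s^2$ and $\sum_jp_j|P_ju_n|\to0$. Extract a weak limit $u$. A continuous function $\vartheta$ on the cube is uniformly approximated by functions constant on the cells, so $E\{u_n\vartheta(W)\}\to0$. Hence $E(u\mid W)=0$. ∎

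*Proof of the theorem.* Let $A=\{d(g,\Theta_0)\ge\varepsilon\}$. There are $M$ and $\eta>0$ such that, for large $n$ and on $\Omega_n$,
$$\inf_{g\in A}\Psi_{n,M}(\rho_g)\ge\sigma^2+2\eta.$$
Otherwise we could find $n_m\uparrow\infty$, regular counts and $g_m\in A$ with $\Psi_{n_m,m}(\rho_{g_m})\le\sigma^2+1/m$. Lemma C.2 would then contradict D(0).

For every $f$, Hoeffding's inequality given the labels yields
$$P\{Q_n(f)\le K(\Psi_{n,M}(f)-\eta)\}\le\exp(-2\eta^2K/M^2).\tag{C.1}$$
Let $A_n=\{g\in A:Q_n(\rho_g)\le K(\sigma^2+\eta)\}$ on $\Omega_n$, and let $A_n$ be empty otherwise. By (C.1), $E\pi_n(A_n)\le\exp(-2\eta^2K/M^2)$. Since $r_n=o(K)$, Lemma 2.1(ii) gives $\Pi_n(A_n)\to^p0$. On $\Omega_n$, the rest of $A$ is covered by Lemma 2.1(i). ∎

### D. Proof of Theorem 4.2

**Verification of D(0).** Let $u_m=[Y-g_m(X)]_{\lambda_m}\rightharpoonup u$, with $\lambda_m\to\infty$ and $E(u\mid W)=0$. The $u_m$ are bounded in $L^2$, so $Y-g_m(X)$ and $g_m(X)$ are bounded in probability.

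Put $h_m=[g_m]_{\lambda_m}$. Then $u_m+h_m(X)=Y$ with probability tending to one. Also $|u_m+h_m(X)|\le|Y|$, because clipping is odd and 1-Lipschitz. Therefore $\|u_m+h_m(X)-Y\|_2\to0$.

It follows that $u=Y-g(X)$ for some $g\in\Theta_I$, and by (4.1),
$$\liminf\|u_m\|_*\ge\|u\|_*\ge\sigma.\tag{D.1}$$
If $\limsup\|u_m\|_*\le\sigma$, then $g=g_0$ and the norms converge, so $u_m\to\rho_0$ strongly. Hence $g_m(X)\to g_0(X)$ in probability. This is D(0) for the metric $E(|g-g'|\wedge1)$, and Theorem 3.2 gives the first assertion.

**Convergence in $L^2$.** By Lemma 2.1(ii), the posterior concentrates on $\{\|g\|_\infty\le\zeta_n\}$. For large $n$ this set meets the set in (3.3), and we pick $\bar g_n$ in the intersection. Then $\|\bar g_n-g_0\|_2\to0$, and $Q_n(Y-\bar g_n)\le K(\sigma^2+o_p(1))$ by (A.1) and Lemma A.1.

Fix $\eta>0$. By (D.1) and Lemma C.2, there is $M$ such that $\Psi_{n,M}(Y-g)\ge\sigma^2-\eta$ for all $g$, on $\Omega_n$ and for large $n$. By (C.1) and Lemma 2.1, the posterior concentrates on those $g$ for which
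$$Q_n(Y-g)\le K(\sigma^2+\eta),\qquad Q_n\big(Y-(g+\bar g_n)/2\big)\ge K(\sigma^2-2\eta).$$
The parallelogram identity then gives
$$\Pi_n\{Q_n(g-\bar g_n)\le12\eta K\}\to^p1.\tag{D.2}$$

Now let $|h|\le1$, suppose that $N_j\ge1$, and write $U=U_j(h)$ and $y=\bar EU^2$. Then $y\ge P_jh^2$. The formula for the fourth moment of an i.i.d. sum gives $\bar EU^4\le32(y+y^2)$. By the Cauchy–Schwarz inequality,
$$y^2\le\bar E\frac{U^2}{1+U^2}\cdot\bar E(U^2+U^4),\qquad\text{so}\qquad\bar E\frac{U^2}{1+U^2}\ge\frac{y}{33(1+y)}\ge\frac{P_jh^2}{66}.$$
Since $e^{-x}\le1/(1+x)$, every cell satisfies $\bar Ee^{-U_j(h)^2}\le1-1\{N_j\ge1\}P_jh^2/66$.

Multinomial counts are negatively associated [Joag-Dev and Proschan (1983)]. Thus the mean of a product of nonnegative decreasing functions of the individual counts is at most the product of the means. As $P(N_j\ge1)\ge1/2$ for large $n$, we obtain
$$Ee^{-Q_n(h)}\le\exp(-c_0K\|h\|_2^2/132).$$

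Apply this to $h=(g-\bar g_n)/(2\zeta_n)$, where $\|g\|_\infty\le\zeta_n$ and $\|g-\bar g_n\|_2\ge\varepsilon$. Markov's inequality gives
$$P\{Q_n(g-\bar g_n)\le12\eta K\}\le\exp\Big\{-\frac K{4\zeta_n^2}\Big(\frac{c_0\varepsilon^2}{132}-12\eta\Big)\Big\}.$$
Choose $\eta$ so that the last bracket is positive. Since $r_n=o(K/\zeta_n^2)$, Lemma 2.1(ii) and (D.2) give $\Pi_n\{\|g-\bar g_n\|_2\ge\varepsilon\}\to^p0$. ∎

### E. Proof of Theorem 5.1

The functions $1$ and $\rho_0$ are bounded. We can therefore choose functions $a_l$, orthogonal to both and with $|a_l|\le1$, whose span is dense in $\{1,\rho_0\}^\perp\subset L^2(\mu)$. For integers $l,k\ge1$, let $\mathcal P_{lk}$ be the set of $p\in\mathcal P$ for which
$$\inf\Big\{\int\Big|\int u(z)p(z,w)\,\mu(dz)\Big|\,dw:\ |u|\le1,\ \Big|\int a_lu\,d\mu\Big|\ge\frac1k\Big\}>0.$$
If there is no admissible $u$, then $\mathcal P_{lk}=\mathcal P$. Otherwise the infimum is 1-Lipschitz in $p$, so $\mathcal P_{lk}$ is open.

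To see that it is dense, take $p\in\mathcal P$ and let $\bar p$ be its average in $w$ over the cubes of a fine grid. Let $\vartheta(w)\in\{-1,1\}$ have mean zero on each of these cubes, and put
$$p'=(1-\delta)\bar p+\delta\{1+a_l(z)\vartheta(w)\}.$$
Then $p'\in\mathcal P$, and $p'$ is close to $p$ in $L^1$ when the grid is fine and $\delta>0$ is small. Moreover $\iint\vartheta\,u\,p'\,d\mu\,dw=\delta\int a_lu\,d\mu$, so the infimum at $p'$ is at least $\delta/k$.

By Baire's theorem, $\bigcap_{l,k}\mathcal P_{lk}$ is a dense $G_\delta$. Take $p$ in this set and a relaxed solution $(u,\tau)$. Since $|u|\le1$ and $E(u\mid W)=0$, the function $u$ is orthogonal to $1$ and to every $a_l$. Thus $u=c\rho_0$, and $c=1$ by (i).

As $tv\le1$, the inequality in the proof of Theorem 4.1(a) shows that $\mathcal E_t>\sigma^2$ unless $\tau=0$. If $\tau=0$, then (ii) gives $d(g_m,g_0)\to0$. Hence D($t$) holds, and case (i) of Theorem 3.1(a) applies. ∎
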